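# A Short Proof of the Leading Order Asymptotics of the Laplace Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Katsevich showed that the TV distance between a density $\pi\propto e^{-nv}$ on $\mathbb R^d$ and its Laplace approximation equals an explicit term of order $d/\sqrt n$, up to a remainder of order $d^2/n$. Her proof uses Hermite expansions, hypercontractivity, a log Sobolev inequality and Herbst's argument. We give a short proof that uses none of these. The inequality $e^s\ge 1+s$ reduces the theorem to an upper bound on the normalizing constant, and this bound follows from Jensen's inequality and one Gaussian integration by parts. The argument needs less control of the fourth derivative of $v$, and it removes an exponential prefactor from the remainder bound.

## 1 Introduction

Let $\pi\propto e^{-V}$ be a probability density on $\mathbb R^d$, where $V=nv$. The motivating case is a posterior based on $n$ observations. The Laplace approximation to $\pi$ is the Gaussian

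$$\hat\gamma=\mathcal N(\hat m,H_V^{-1}),\qquad \hat m=\arg\min V,\qquad H_V=\nabla^2V(\hat m). \tag{1.1}$$

The main theorem of [Katsevich, 2023a] identifies the leading term of $\mathrm{TV}(\pi,\hat\gamma)$ when $d$ grows with $n$. It is the basis for the conclusion that the condition $d^2\ll n$ is sufficient for accuracy and cannot be relaxed in general. The purpose of this paper is to prove that theorem by elementary means.

**Dimension dependence: prior work.** The upper bound $\mathrm{TV}(\pi,\hat\gamma)\lesssim d/\sqrt n$, with a model-dependent constant, is due to [Kasprzak et al., 2022]. It comes from Pinsker's inequality and a log Sobolev inequality, a route that does not reveal the leading term.

To find that term, [Katsevich, 2023a] writes $d\pi/d\hat\gamma\propto e^{-h}$, expands the exponential, and splits the error by Hölder's inequality. Three further estimates are then needed:

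- Higher moments of the cubic part of $h$ are bounded by a Hermite expansion and hypercontractivity.
- An exponential moment of $h$ on a ball is bounded by Herbst's argument, using a log Sobolev inequality for the restricted Gaussian.
- Weighted tail integrals are bounded on an annulus and on an outer region.

Variants of the theorem under different hypotheses, with an additive exponentially small error, appear in [Katsevich, 2023b, Katsevich, 2023c]. Related higher order results rely on Lipschitz concentration [Katsevich, 2024], on iterated polynomial changes of variables [Katsevich and Katsevich, 2026], or on log Sobolev inequalities and hypercontractivity [Peiretti and Kasprzak, 2026].

**Main contribution.** We give a self-contained proof of the following result. Here $c_3,c_4$ measure the third and fourth derivatives of $v$.

**Theorem 1.1** (Informal; [Katsevich, 2023a])**.** *Suppose $v\in C^4$ has a unique nondegenerate minimizer and satisfies polynomial growth conditions. Then $\mathrm{TV}(\pi,\hat\gamma)=L+R$, where $L$ is an explicit function of $\nabla^2V(\hat m)$ and $\nabla^3V(\hat m)$, and*

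$$0\le L\lesssim c_3\frac d{\sqrt n},\qquad |R|\lesssim (c_3^2+c_4)\frac{d^2}n .$$

The proof rests on two observations.

First, the $L^1$ distance between two functions with equal integrals is controlled by a one-sided bound on their difference. The tangent line of the exponential supplies such a bound, so the exponential never has to be expanded. What remains is to bound the normalizing constant from above.

Second, the cubic part of $h$ is the Gaussian divergence of an explicit *quadratic* vector field. One integration by parts therefore replaces a product of two cubics by a product of two quadratics. Plain operator norm bounds then give $d^2/n$ where they would otherwise give $d^3/n$. The same identity bounds both $L$ and the normalizing constant.

**Origin of the ideas.** The theorem, the change of coordinates and the Taylor bounds in Section 3.1 are from [Katsevich, 2023a]. Passing to a positive part is the device of [Scheffé, 1947]. Combining it with a tangent line bound is familiar from Pinsker's inequality for the absolute log likelihood ratio; see [Barron, 1986]. Our integration by parts is an explicit case of the Malliavin–Stein identity of [Nourdin and Peccati, 2009]. Identities of this kind are used to bound exponential moments in [Chatterjee, 2007, Nourdin and Viens, 2009]. Our contribution is to combine these devices, through comparison with a quartic polynomial, into a proof of Theorem 1.1. No result from these papers is assumed.

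**Organization.** Section 2 states the assumptions and the theorem, and Section 3 contains the entire proof. Appendix A concerns a hypothesis left implicit in the original statement. Appendix B shows that the same lemmas yield the companion results on observables, the mean and the covariance. The main proof uses neither appendix.

**Notation.** We write $\gamma=\mathcal N(0,I_d)$, $Z\sim\gamma$, $\mu(f)=\int f\,d\mu$, $\|f\|_k=\gamma(|f|^k)^{1/k}$ and $s_+=\max(s,0)$. The TV distance is half the $L^1$ distance between densities. For $H\succ0$ and a tensor $T$ of order $k$, let

$$\|x\|_H=\sqrt{x^THx},\qquad \|T\|_H=\sup_{\|x_1\|_H=\dots=\|x_k\|_H=1}\langle T,x_1\otimes\dots\otimes x_k\rangle .$$

The subscript is dropped when $H=I_d$. If $T$ has order 3 and $A$ is a matrix, then $\langle T,A\rangle$ is the vector with entries $\sum_{j,k}T_{ijk}A_{jk}$.

As in [Katsevich, 2023a], the growth exponents $q,\alpha$ below are treated as constants. Thus $a\lesssim b$ means $a\le Cb$, where $C$ depends only on $q$, $\alpha$ and any parameter shown as a subscript.

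## 2 Main Result

### 2.1 Assumptions on the potential

**Assumption A1.** The function $v\in C^4(\mathbb R^d)$ has a unique global minimizer $\hat m$, and $H_v=\nabla^2v(\hat m)\succ0$.

**Assumption A2.** There is $c_3>0$ such that $\|\nabla^3v(\hat m)\|_{H_v}\le c_3$.

**Assumption A3.** There are $c_4,q>0$ such that

$$|\langle\nabla^4v(\hat m+su),u^{\otimes4}\rangle|\le c_4\max(1,s)^q\qquad\text{for all }\|u\|_{H_v}=1,\ s\ge0 .$$

**Assumption A4.** There are $c_0,\alpha>0$ and $0<r<1$ with $4c_3r+c_4r^2\le6$ such that

$$v(\hat m+x)-v(\hat m)\ge c_0\|x/r\|_{H_v}^\alpha\qquad\text{for all }\|x\|_{H_v}\ge r .$$

These are the assumptions of [Katsevich, 2023a], with one omission. There, A2 also bounds the full operator norm of $\nabla^4v$ near $\hat m$. We need only the derivatives along rays that appear in A3.

### 2.2 Asymptotics of the TV error

**Theorem 2.1.** *Suppose that Assumptions A1–A4 hold and that*

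$$\alpha nc_0\ge d+4+q. \tag{2.1}$$

*Let*

$$L=\frac1{12}\,\mathbb E\left|\langle\nabla^3V(\hat m),(H_V^{-1/2}Z)^{\otimes3}\rangle\right|,\qquad B=(r\sqrt n)^{d+4}e^{-nc_0}.$$

*Then $\mathrm{TV}(\pi,\hat\gamma)=L+R$, where*

$$0\le L\le\frac{c_3d}{3\sqrt n},\qquad |R|\lesssim(c_3^2+c_4)\,\frac{d^2+B}{n}. \tag{2.2}$$

**Discussion: comparison with the original bound.** Theorem V1 of [Katsevich, 2023a] has the same $L$ and asserts that $|R|\lesssim K_{0,2}(\bar c_3^2+c_4)d^2/n$. Here $\bar c_3=c_3+c_4d/\sqrt n$ and, for a constant $A\ge0$,

$$K_{p,\ell}=e^{A\bar c_3d/\sqrt n}(1+B_{p,\ell}),\qquad B_{p,\ell}=\big(r\sqrt n\,e^{1/\alpha}\big)^{d+p+\ell(4+q)}e^{-nc_0}. \tag{2.3}$$

We have $B\le1$ if $r\sqrt n\le1$, and $B\le B_{0,2}$ otherwise. Hence $d^2+B\le2d^2(1+B_{0,2})$. So (2.2) implies the original bound, and does so without the exponential factor and with $c_3$ in place of $\bar c_3$.

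**Remark 2.1.** *Condition (2.1) is not printed in the original statement, but the original proof uses a stronger one. Its tail estimate applies Lemma E.4 of that paper, whose hypothesis in that application is $\alpha nc_0>d+2(4+q)$. Some condition of this kind is necessary: Appendix A shows that the statement is false without one. Condition (2.1) holds automatically when $r\sqrt n\ge1$ and $B_{0,2}\le1$.*

## 3 Proof of the main result

### 3.1 Change of coordinates and two moment bounds

Let $W(x)=V(\hat m+H_V^{-1/2}x)-V(\hat m)$, and let $\rho\propto e^{-W}$ be the corresponding probability measure. Set $T=\nabla^3W(0)$ and write

$$h(x)=W(x)-\tfrac12\|x\|^2=P(x)+Q(x),\qquad P(x)=\tfrac16\langle T,x^{\otimes3}\rangle .$$

The bijection $x\mapsto H_V^{1/2}(x-\hat m)$ carries $\pi$ to $\rho$ and $\hat\gamma$ to $\gamma$. Therefore

$$\mathrm{TV}(\pi,\hat\gamma)=\mathrm{TV}(\rho,\gamma),\qquad d\rho\propto e^{-h}d\gamma,\qquad L=\tfrac12\gamma(|P|).$$

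Since $\|H_V^{-1/2}x\|_{H_v}=\|x\|/\sqrt n$, Assumptions A2 and A3 and Taylor's theorem along a ray give

$$\|T\|\le t:=\frac{c_3}{\sqrt n},\qquad |Q|\le\frac{c_4}{24n}\psi,\quad\text{where }\ \psi(x)=\|x\|^4\max\Big(1,\frac{\|x\|}{\sqrt n}\Big)^q. \tag{3.1}$$

Let $M=r\sqrt n$ and $\mathcal U=\{\|x\|\le M\}$. On $\mathcal U$ we have $\psi=\|x\|^4$, so Assumption A4 gives

$$\begin{aligned}|h(x)|&\le\Big(\frac{c_3r}6+\frac{c_4r^2}{24}\Big)\|x\|^2\le\frac{\|x\|^2}4&&\text{if }\|x\|\le M,\\ W(x)&\ge nc_0(\|x\|/M)^\alpha&&\text{if }\|x\|\ge M.\end{aligned} \tag{3.2}$$

Comparing the two lines at $\|x\|=M$ shows that $nc_0\le M^2$. With (2.1), this gives $d\le\alpha M^2\le\alpha n$. The Gaussian moment bounds $\mathbb E\|Z\|^k\lesssim_kd^{k/2}$ then yield

$$\|\psi\|_k\lesssim_kd^2,\qquad k\ge1. \tag{3.3}$$

We will use one moment bound for each line of (3.2).

**Lemma 3.1.** *Let $\mu$ be a measure of mass at most one with $d\mu/d\gamma\le e^{3\|x\|^2/8}$. Then $\mu(\|x\|^k)\lesssim_kd^{k/2}$ for all $k\ge0$.*

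*Proof.* We have $\mu(e^{\|x\|^2/16})\le\gamma(e^{7\|x\|^2/16})=8^{d/2}$. Hölder's inequality gives $\mu(e^{\|x\|^2/(16d)})\le\sqrt8$. Finally, $(\|x\|^2/d)^{k/2}\lesssim_ke^{\|x\|^2/(16d)}$. □

**Lemma 3.2.** *If $m\ge0$ and $\alpha nc_0\ge d+m$, then $\int_{\mathcal U^c}(\|x\|/M)^me^{-h}d\gamma\lesssim M^de^{-nc_0}$.*

*Proof.* We have $e^{-h}d\gamma=(2\pi)^{-d/2}e^{-W}dx$, and the unit sphere has area $2\pi^{d/2}/\Gamma(d/2)\le(2\pi)^{d/2}$. Use (3.2) and polar coordinates with $\|x\|=Me^s$. The integral is at most

$$M^d\int_0^\infty\exp\big((d+m)s-nc_0e^{\alpha s}\big)\,ds\le M^de^{-nc_0}\int_0^\infty e^{-\alpha s^2/2}ds,$$

because $e^{\alpha s}\ge1+\alpha s+\alpha^2s^2/2$ and $\alpha nc_0\ge d+m\ge1$. □

### 3.2 Reduction to the normalizing constant

For a function $\phi$ with $0<\gamma(e^{-\phi})<\infty$, define

$$\Lambda(\phi)=\log\gamma(e^{-\phi}),\qquad d\gamma_\phi=e^{-\phi-\Lambda(\phi)}d\gamma .$$

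In this notation $\rho=\gamma_h$.

**Lemma 3.3.** *We have $|R|\le\gamma(|Q|)+\Lambda(h)_+$.*

*Proof.* Let $F=d\rho/d\gamma=e^{-h-\Lambda(h)}$. Since $e^s\ge1+s$,

$$1-P-F\le Q+\Lambda(h).$$

The left side has $\gamma$-integral zero, because $P$ is odd. Hence

$$|R|=\tfrac12\big|\gamma(|1-F|)-\gamma(|P|)\big|\le\tfrac12\gamma(|1-P-F|)=\gamma\big((1-P-F)_+\big)\le\gamma(|Q|)+\Lambda(h)_+ .\qquad\square$$

To compare two normalizing constants, apply Jensen's inequality to $e^{\Lambda(\chi)-\Lambda(\phi)}=\gamma_\phi(e^{\phi-\chi})$. This gives the Gibbs inequality

$$\Lambda(\phi)\le\Lambda(\chi)+\gamma_\phi(\chi-\phi). \tag{3.4}$$

We cannot compare $h$ with $P$ itself, since $e^{-P}$ is not $\gamma$-integrable unless $P=0$. We therefore add the quartic term that completes the square.

**Lemma 3.4** (Key lemma)**.** *Let $T$ be any symmetric order 3 tensor with $\|T\|\le t$. Let $P(x)=\frac16\langle T,x^{\otimes3}\rangle$ and $g(x)=P(x)+\frac{t^2}{36}\|x\|^4$. Then*

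$$\gamma(P^2)\le\tfrac5{12}(td)^2,\qquad\Lambda(g)\lesssim(td)^2+(td)^3 .$$

The proof is in Section 3.4.

### 3.3 Finishing the proof of Theorem 2.1

By Lemma 3.4, $L\le\frac12\|P\|_2\le td/3$, which is the first claim. If $td>1$, then $\mathrm{TV}(\rho,\gamma)$ and $L$ both lie in $[0,td]$. In that case $|R|\le(td)^2=c_3^2d^2/n$ and we are done.

Assume now that $td\le1$. By (3.1) and (3.3), $\gamma(|Q|)\lesssim c_4d^2/n$. In view of Lemma 3.3, it remains to prove

$$\Lambda(h)\lesssim(t^2+c_4/n)(d^2+B). \tag{3.5}$$

We may assume that $\Lambda(h)\ge0$, so that $d\rho/d\gamma\le e^{-h}$. By (3.2), Lemma 3.1 applies to the restriction of $\rho$ to $\mathcal U$, where $\psi=\|x\|^4$. On $\mathcal U^c$ we have $\psi\le M^4(\|x\|/M)^{4+q}$, and Lemma 3.2 applies with $m=4+q$. Together they give

$$\rho(\psi)\lesssim d^2+B .$$

Now (3.4), (3.1) and Lemma 3.4 yield

$$\Lambda(h)\le\Lambda(g)+\rho(g-h)\le\Lambda(g)+\Big(\frac{t^2}{36}+\frac{c_4}{24n}\Big)\rho(\psi)\lesssim\Big(t^2+\frac{c_4}n\Big)(d^2+B).$$

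This is (3.5). □

### 3.4 Proof of Key Lemma 3.4

Let $\tau=\langle T,I_d\rangle=\sum_j\langle T,e_j^{\otimes2}\rangle$, so that $\|\tau\|\le td$. Define the vector field

$$w(x)=\tfrac16\langle T,x^{\otimes2}\rangle+\tfrac13\tau .$$

Then $\operatorname{div}w=\frac13\tau\cdot x$, and hence $P=x\cdot w-\operatorname{div}w$. Gaussian integration by parts gives

$$\gamma(PG)=\gamma(w\cdot\nabla G) \tag{3.6}$$

for every smooth $G$ such that $|G|$ and $\|\nabla G\|$ are bounded by a polynomial times $e^{\|x\|^2/4}$. The definition of the operator norm gives

$$\|w\|\le\tfrac t6(\|x\|^2+2d),\qquad\|\nabla P\|\le\tfrac t2\|x\|^2,\qquad\|\nabla g\|\le\tfrac t2\|x\|^2+\tfrac{t^2}9\|x\|^3. \tag{3.7}$$

Taking $G=P$ in (3.6) proves the first claim:

$$\gamma(P^2)=\gamma(w\cdot\nabla P)\le\frac{t^2}{12}\,\mathbb E\big[\|Z\|^4+2d\|Z\|^2\big]=\frac{t^2}{12}(3d^2+2d)\le\frac5{12}(td)^2 .$$

For the second claim, observe that

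$$g(x)+\tfrac14\|x\|^2\ge\big(\tfrac t6\|x\|^2-\tfrac12\|x\|\big)^2\ge0,$$

so $e^{-g}\le e^{\|x\|^2/4}$. We may assume that $\Lambda(g)\ge0$, and then Lemma 3.1 applies to $\gamma_g$. We use, in order, (3.4) with $\chi=0$, the inequality $g\ge P$, and (3.6) with $G=e^{-g}$:

$$\Lambda(g)\le-\gamma_g(g)\le-\gamma_g(P)=\gamma_g(w\cdot\nabla g).$$

By (3.7) and Lemma 3.1, the right side is $\lesssim t^2d^2+t^3d^{5/2}\le(td)^2+(td)^3$. □

The proof of Theorem 2.1 is now complete.

## A A lower bound on $nc_0$ is necessary

Take $d=1$, $n\ge36$ and $v(x)=\frac12x^2(1-x)^2+x^4/n$. Then $\hat m=0$ and $H_v=1$. All of A1–A4 in [Katsevich, 2023a] hold with $c_3=6$, $c_4=36$, $q=\alpha=1$, $r=n^{-1/2}$ and some $c_0=c_0(n)>0$. Such a $c_0$ exists because $v(x)/|x|$ is positive and continuous on $\{|x|\ge r\}$ and tends to infinity with $|x|$.

Here $B_{0,2}\le e^{11}$, so $K_{0,2}$ stays bounded. With no condition on $nc_0$, the theorem would give $\mathrm{TV}(\pi,\hat\gamma)\to0$ as $n\to\infty$.

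However, the law with density proportional to $e^{-nx^2(1-x)^2/2}$ is symmetric about $1/2$ and converges weakly to $\frac12(\delta_0+\delta_1)$. Reweighting it by $e^{-x^4}$ shows that $\pi\to(e\delta_0+\delta_1)/(1+e)$, whereas $\hat\gamma\to\delta_0$. Hence $\liminf\mathrm{TV}(\pi,\hat\gamma)\ge1/(1+e)$.

## B Observables, mean and covariance

We keep the notation of Section 3 and set $a=c_3d/\sqrt n$ and $b=c_4d^2/n$. Thus $a+b=\bar c_3d/\sqrt n$ and $\|\tau\|\le a$. The mean and covariance of $\rho$ are related to those of $\pi$ by

$$m_\rho=H_V^{1/2}(m_\pi-\hat m),\qquad\Sigma_\rho=H_V^{1/2}\Sigma_\pi H_V^{1/2}.$$

Let $K_{p,\ell}$ be as in (2.3), with $A=A(q,\alpha)$ large enough. In line with Remark 2.1, each bound involving $K_{p,\ell}$ is asserted under the condition $\alpha nc_0\ge d+p+\ell(4+q)$.

**Theorem B.1.** *Suppose that Assumptions A1–A4 hold.*

1. *If $a+b\le1$ and $|f(x)-f(0)|\le C_f\|x\|^p$, then $|\gamma(fP)|\le a\|f-\gamma(f)\|_2$ and*
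$$|\rho(f)-\gamma(f)+\gamma(fP)|\lesssim_pK_{p,2}\max\big(C_f,\|f-\gamma(f)\|_4\big)(a^2+b).$$

2. *We have $\|m_\rho+\tau/2\|\lesssim K_{1,2}(a^2+b)$ and $\|\Sigma_\rho-I_d\|\lesssim K_{2,2}(a^2+b)+\|m_\rho\|^2$.*

3. *Suppose also that $v\in C^5$ and $|\langle\nabla^5v(\hat m+su),u^{\otimes5}\rangle|\le c_5\max(1,s\sqrt{n/d})^q$ for all $\|u\|_{H_v}=1$ and $s\ge0$. Then*
$$\|m_\rho+\tau/2\|\lesssim K_{1,3}\big((a+b)(a^2+b)+c_5d^{5/2}n^{-3/2}\big).$$

Parts 2 and 3 imply Theorems V2 and V3 of [Katsevich, 2023a]. Part 1 gives Theorem V4 of that paper in the range $\bar c_3d/\sqrt n\le1$. We make no claim about general observables outside this range.

*Proof.* **Step 1: three estimates.** For an integer $k\ge1$, take $G=P^{2k-1}$ in (3.6). Hölder's inequality gives

$$\|P\|_{2k}^{2k}\le(2k-1)\|P\|_{2k}^{2k-2}\|w\cdot\nabla P\|_k .$$

Combining this with (3.7), and (3.1) with (3.3), we obtain

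$$\|P\|_{2k}\lesssim_ka,\qquad\|Q\|_{2k}\lesssim_kb. \tag{B.1}$$

Next, Jensen's inequality gives, for a constant $C$,

$$\Lambda(h)\ge-\gamma(h)=-\gamma(Q)\ge-Cb. \tag{B.2}$$

Finally, let $\phi=3h/2$ on $\mathcal U$ and $\phi=+\infty$ elsewhere. Let $\tilde g$ be the polynomial of Lemma 3.4 for $(3T/2,3t/2)$. Inequality (3.4) remains valid for this pair, since $\gamma(e^{-\tilde g})\ge\gamma(e^{-\tilde g}\mathbf 1_{\mathcal U})$. On $\mathcal U$ we have $\tilde g-\phi\lesssim(t^2+c_4/n)\|x\|^4$. If $\Lambda(\phi)\ge0$, then Lemma 3.1 applies to $\gamma_\phi$ by (3.2). In all cases, therefore,

$$\log\gamma(e^{-3h/2}\mathbf 1_{\mathcal U})=\Lambda(\phi)\lesssim a^2+a^3+b. \tag{B.3}$$

**Step 2: observables when $a+b\le1$.** Constants may now depend on $p$. Normalize $f$ so that $\gamma(f)=0$ and $\max(C_f,\|f\|_4)\le1$. Lemma 3.4 gives $|\gamma(fP)|\le a\|f\|_2$. For $\ell\in\{2,3\}$ we claim that

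$$\gamma\big(|f|\,|h|^\ell(1+e^{-h})\big)\lesssim K_{p,\ell}(a+b)^\ell. \tag{B.4}$$

By Hölder's inequality, (B.1) and (B.3),

$$\gamma\big(|f|\,|h|^\ell(1+e^{-h}\mathbf 1_{\mathcal U})\big)\le\|f\|_4\,\|h\|_{12\ell}^\ell\,\|1+e^{-h}\mathbf 1_{\mathcal U}\|_{3/2}\lesssim(a+b)^\ell .$$

On $\mathcal U^c$ we have $\|x\|\ge\sqrt{d/\alpha}$, and also $|f(0)|=|\gamma(f-f(0))|\lesssim d^{p/2}$. Hence $|f|\lesssim\|x\|^p$ and $|h|\lesssim(a+b)\|x\|^{4+q}$ there. Lemma 3.2 with $m=p+\ell(4+q)$ bounds the remaining integral by a multiple of $B_{p,\ell}(a+b)^\ell$. This proves (B.4).

Write $\Lambda=\Lambda(h)$. By (B.2) and (3.5), we have $e^{-\Lambda}\lesssim1$ and $|1-e^{-\Lambda}|\lesssim K_{p,\ell}(a^2+b)$. The identity

$$\rho(f)+\gamma(fP)=e^{-\Lambda}\gamma\big(f(e^{-h}-1+P)\big)+(1-e^{-\Lambda})\gamma(fP)$$

therefore gives

$$|\rho(f)+\gamma(fP)|\lesssim\big|\gamma\big(f(e^{-h}-1+P)\big)\big|+K_{p,\ell}\,a(a^2+b). \tag{B.5}$$

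Since $|e^{-h}-1+P|\le|Q|+h^2(1+e^{-h})$, part 1 follows from (B.1), (B.4) and (B.5) with $\ell=2$.

**Step 3: mean and covariance when $a+b\le1$.** Let $u$ be a unit vector. For $f=u\cdot x$, identity (3.6) gives $\gamma(fP)=u\cdot\gamma(w)=u\cdot\tau/2$. For $f=(u\cdot x)^2$, parity gives $\gamma(fP)=0$. Part 2 follows from part 1 by taking the supremum over $u$.

For part 3, take $f=u\cdot x$ and $\ell=3$, and use

$$\big|e^{-h}-1+P+Q-\tfrac12h^2\big|\le|h|^3(1+e^{-h}).$$

By (B.4) and (B.5), it suffices to bound $\gamma(fQ)$ and $\gamma(fh^2)$. Let $P_4$ be the quartic Taylor term of $W$ at zero. Taylor's theorem gives $|Q-P_4|\le c_5n^{-3/2}\|x\|^5\max(1,\|x\|/\sqrt d)^q$. Since $f$ is odd while $P_4$ and $P^2$ are even,

$$|\gamma(fQ)|=|\gamma(f(Q-P_4))|\lesssim c_5d^{5/2}n^{-3/2},\qquad|\gamma(fh^2)|=|\gamma(f(2PQ+Q^2))|\lesssim(a+b)b .$$

This proves part 3 in this range.

**Step 4: mean and covariance when $a+b>1$.** Now $a^2+b\gtrsim1$ and $\|\tau\|\le a\lesssim K_{p,\ell}$. Parts 2 and 3 thus follow once we show that $\rho((u\cdot x)^2)\lesssim K_{p,\ell}$ for all unit vectors $u$.

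Let $Y=(u\cdot x)^2\mathbf 1_{\mathcal U}/12$. Then $\|e^Y\|_3\le2^{1/6}$, and Jensen's and Hölder's inequalities with (B.2) and (B.3) give

$$\rho(Y)\le\log\rho(e^Y)\le\log\big(1+e^{-\Lambda(h)}\|e^{-h}\mathbf 1_{\mathcal U}\|_{3/2}\|e^Y\|_3\big)\lesssim(a+b)^3 .$$

By (B.2) and Lemma 3.2,

$$\rho(\|x\|^2\mathbf 1_{\mathcal U^c})\lesssim e^{Cb}M^{d+2}e^{-nc_0}\le e^{Cb}(1+B_{p,\ell}).$$

Both bounds are $\lesssim K_{p,\ell}$ when $A$ is large enough. □
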